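# Waiting Is a Knapsack: Hardness and Approximation of Age-Optimal Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimum average Age of Information (AoI), with sampling and preemption penalties, for one generate-at-will source and one server with i.i.d. service times. Threshold policies solve this problem when preemption is disabled or service is exponential. We show that the general case is different. For every fixed pair of penalties, including zero, computing the optimal cost of a finitely supported delay is NP-hard. So is deciding whether a delay with a piecewise-constant density outperforms the constant delay of equal mean. We also construct delays with $O(k)$ atoms and one uniform component for which the preemption boundary of every optimal stationary policy crosses a fixed level at least $2^k-1$ times. If preemption is penalized, such a policy also needs at least $2^k$ waiting thresholds. Near-optimality, in contrast, is cheap. Whenever the optimal cost is positive, a policy with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ thresholds is within a factor $1+\varepsilon$ of it. This bound does not depend on the delay law or the penalties, and it needs no moment assumption. For finitely supported delays, such a policy and a certificate of its quality can be computed in fully polynomial time.

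## I. Introduction

### A. Motivation

How fresh can one source keep one monitor over a channel with random delay? Without preemption the answer is a threshold: after each delivery, wait until the AoI reaches a fixed level, and then sample [3]. With preemption, one constant cutoff minimizes the peak AoI [5], just as one constant cutoff minimizes the expected running time of a restarted algorithm [6].

The average AoI with preemption has resisted such a solution. Champati *et al.* recorded it as an open problem in 2020 [5, footnote 1]. Li, İnce and Uysal [1] derived optimality equations for it and proved that constant thresholds are optimal under exponential service. Their simulations also indicate that a more variable delay can give fresher information. Their recent extension [2] asks what replaces constant thresholds under general delays, and examines this question numerically.

We show that no rule with a bounded number of thresholds can replace them. The reason is an interaction between waiting and preemption. A source that intends to sample at age $\beta$ can fill the time before $\beta$ with short speculative transmissions. Each has a length and a small chance of success, and all of them should finish by $\beta$. *The waiting time is thus a knapsack*, even though the cost is linear in the age and the model has no deadline. We then show that this obstruction concerns exact optimality only.

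### B. Related Works

The closest works are [1], [2] and [4]. Arafa, Yates and Poor [4] proved that threshold waiting is optimal among stationary policies once the cutoff is restricted to be constant. Theorem 2 shows that this structure can fail when the cutoff is free and preemption is penalized. In [1] and [2], general delays are handled by numerical policy iteration. A slotted model is studied in [7]. For random arrivals, multi-threshold rules are analyzed in [8] and service-age-dependent rules in [9].

The earlier NP-hardness results for AoI that we know of, such as [10], draw their difficulty from many competing sources or links. Here the only input is one delay distribution. Restart under a hard deadline is treated in [11]. In that setting, taking logarithms of the failure probabilities gives a knapsack problem directly. Our reduction has to create the deadline from the average-cost criterion itself.

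Our algorithm uses three standard ideas: interpolation of the state on a grid [12], one-sided bounds from interpolating a concave value function [13], and linear programming for average-cost problems [14]. The new part is an error bound that is uniform over all delay laws and penalties.

### C. Contributions and Novelties of This Work

- **Hardness for a single source.** For all fixed penalties, the problem of [1] is NP-hard on finitely supported delays. Zero penalties give the pure AoI problem of [4], [5]. On piecewise-constant densities, it is NP-hard to decide whether delay variability helps (Theorem 1).
- **Failure of the threshold structure.** A delay with $O(k)$ parameters can force exponentially many oscillations of the optimal stationary preemption boundary. With a positive preemption penalty, it also forces exponentially many waiting thresholds (Theorem 2).
- **Uniform approximation.** For every delay law with positive optimal cost, $O(\varepsilon^{-1}\log\varepsilon^{-1})$ thresholds suffice for a factor $1+\varepsilon$ over all causal policies. For finite support we obtain a fully polynomial approximation scheme (Theorem 3). By Theorem 2, the number of thresholds cannot be subpolynomial in $1/\varepsilon$.

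## II. System Model and Problem Formulation

### A. Sampling and Preemption

We use the model of [1], without assuming a density or any moment. Service times are i.i.d. copies of $Y\in(0,\infty)$, with CDF $F$ and tail $\bar F=1-F$. An idle source may sample, at cost $\kappa_s\ge0$. A busy source may preempt, at cost $\kappa_p\ge0$, which replaces the update in service by a fresh one with a new service time.

The AoI $\Delta(t)$ grows at unit rate. At a delivery it drops to the service time of the delivered update. Deliveries are observed at once, and they precede a preemption scheduled for the same instant. The system starts idle with $\Delta(0)=\min\operatorname{supp}F$. We write
$$A(\theta)=\int_0^\theta\bar F(t)\,dt,\qquad J(\theta)=\int_0^\theta t\,\bar F(t)\,dt .$$

### B. Problem Formulation

A policy is *admissible* if it is causal, possibly randomized, and almost surely takes finitely many actions in bounded time. Let $\mathrm{Cost}(t)$ be $\int_0^t\Delta$ plus the penalties paid by time $t$.

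**Problem 1** *[Optimal Sampling and Preemption].* Determine
$$\rho^\star=\inf_{\pi\ \text{admissible}}\rho^\pi,\qquad \rho^\pi=\limsup_{t\to\infty}\frac1t\,\mathbb E^\pi[\mathrm{Cost}(t)].$$

A constant finite cutoff shows that $\rho^\star<\infty$. Changing the time unit gives
$$\rho^\star(\lambda Y;\kappa_s,\kappa_p)=\lambda\,\rho^\star(Y;\kappa_s/\lambda^2,\kappa_p/\lambda^2).\tag{1}$$

**Definition 1** *[Stationary Policies].* A *stationary* policy is an admissible policy given by Borel maps $z(x)\ge x$ and $\theta(y)\in(0,\infty]$. After a delivery that leaves the AoI at $x$, it samples when the AoI reaches $z(x)$. An attempt begun at AoI $y$ is preempted after $\theta(y)$ time units.

A *waiting target* is a value $z(x)$ with $z(x)>x$. The policy has $K$ *pieces* if $[0,\infty)$ splits into $K$ intervals, on each of which $\theta$ is constant and $z$ is either constant or the identity.

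Threshold sampling, $z(x)=\max\{x,\beta\}$, has at most one waiting target.

## III. Average Cost Optimality Inequalities

### A. Verification over One Epoch

An *epoch* is the time between two deliveries. Nothing is observed inside an epoch. Hence, given the past and its randomization, a policy acts in an epoch starting at age $x$ through a deterministic *plan*
$$\sigma=(z;\theta_1,\theta_2,\dots).$$
Attempt $j$ has cutoff $\theta_j$ and starts at age $y_j$, where $y_1=z\ge x$ and $y_{j+1}=y_j+\theta_j$. The list stops at the first $j$, if any, with $F(\theta_j)=1$.

Let $T$ be the length of the epoch, $C$ its cost, and $Y'$ the delivered service time. A plan is *proper* if it almost surely delivers after finitely many attempts and $\mathbb E[C]<\infty$. For a level $\rho\ge0$ and a Borel function $h$, put
$$D_{\rho,h}(x,\sigma)=\mathbb E\big[C-\rho T+h(Y')\big]-h(x).$$
The next lemma collects standard verification arguments in the form that we need.

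**Lemma 1** *[Verification].*

(a) If $h$ is bounded on $\operatorname{supp}F$ and $D_{\rho,h}(x,\sigma)\ge0$ for all $x\in\operatorname{supp}F$ and all proper $\sigma$, then $\rho^\star\ge\rho$.

(b) If $h$ is bounded below and $\pi$ uses only proper plans with $D_{\rho,h}\le0$, then $\rho^\pi\le\rho$.

(c) Let $b=\min\operatorname{supp}F$ be an atom. Let $\pi$ use a plan $\sigma_x$ that is a Borel function of $x$, and let $\rho^\pi<\infty$. Let $\nu$ be the expected occupation measure of the starting ages over one cycle from $b$ back to $b$. Then $\nu$ is finite, the mean cycle length $\tau$ lies in $(0,\infty)$, and $\sigma_x$ is proper $\nu$-a.e. For every $h$ bounded on $\operatorname{supp}F$,
$$\int D_{\rho,h}(x,\sigma_x)\,\nu(dx)=(\rho^\pi-\rho)\,\tau .$$

### B. Removing Slack

Call a cutoff $\theta$ *tight* if $F(t)<F(\theta)$ for all $t<\theta$. For a finitely supported law, the tight cutoffs are the atoms.

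**Lemma 2** *[Compression].* Fix $\rho\ge0$. Every proper plan can be replaced by a proper plan that has only tight cutoffs, the same law of $Y'$, and no larger $\mathbb E[C-\rho T]$. The decrease is strict if $\kappa_p>0$ and some cutoff $\theta_j$ with $y_j+\theta_j\le\rho$ is not tight.

*Proof.* Both lemmas are proved in Appendix A. ∎

## IV. Case Study: Nearly Deterministic Service Times

### A. The Non-Preemptive Reference Policy

Let the penalties be zero and $Y$ be bounded, with mean $\mu$. Without preemption, the optimal sampling threshold $\beta$ solves $\mathbb E[(Y-\beta)_+^2]=\beta^2$, and the optimal cost is $\rho_0=\mu+\beta$ [3]. Define
$$h_0(x)=\mu x-\tfrac12(\beta-x)_+^2 .$$
Direct calculation from the equation for $\beta$ gives
$$t-\rho_0+h_0'(t)=(t-\beta)_+,\qquad \mathbb E\Big[\int_0^Y(y+t-\rho_0)\,dt+h_0(Y)\Big]=\mu y.\tag{2}$$
The first identity says that, relative to $h_0$, time spent below age $\beta$ is free.

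### B. A Knapsack inside the Waiting Time

Take integers $1\le a_1<\dots<a_n\le L$, called *items*, and set $a_0=0$. Let $\mathrm{OPT}(u)$ be the largest sum of items, repetitions allowed, that does not exceed $u$. Put
$$N=1000L,\quad \xi=N^{-1},\quad \eta=N^{-3},\quad \omega=N^{-10},\quad \delta=N^{-16},$$
$$\beta=\frac12-\frac\omega8,\qquad q=1-\frac{\beta^2}{(1-\beta)^2}=\frac{\omega}{(1+\omega/4)^2},\qquad p=q-\delta a_n .$$
Then $0.99\,\omega\le p\le q\le\omega$. Given a random variable $U\in[0,L]$, define the mixture
$$Y=\begin{cases}\eta a_i&\text{with probability }\delta(a_i-a_{i-1})\quad(\textit{short values}),\\ \beta-\eta U&\text{with probability }p\quad(\textit{window values}),\\ 1&\text{with probability }1-q.\end{cases}\tag{3}$$
By the choice of $q$ we have $\mathbb E[(Y-\beta)_+^2]=\beta^2$, so (2) holds. Also $1-q\le\mu\le1-q/2$. Set
$$G=h_0(\beta)-h_0(0)\in[0.6,0.7],\qquad \Gamma=\frac{p\,\delta\,G}{\mu}\in\big[\tfrac12N^{-26},\,N^{-26}\big].$$

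An attempt is a *trial* if its cutoff is below $1$, and *final* otherwise. Let $y_{\rm f}$ be the age at which a plan starts its final attempt, with $y_{\rm f}=\infty$ if there is none. The plan is *timely* if $|y_{\rm f}-\beta|\le\eta\xi$.

Write $a(\theta)=\max\{a_i:\ 0\le i\le n,\ \eta a_i\le\theta\}$. The *load* of a timely plan is the sum of $a(\theta_j)$ over its trials. Every other plan has load zero. A plan that starts at age $\beta-\eta u$ has load at most $\mathrm{OPT}(u+\xi)$.

**Proposition 1** *[Knapsack Embedding].* Let $Y$ be given by (3), and let $\kappa_s,\kappa_p\le N^{-31}$. Then
$$\mathbb E[\mathrm{OPT}(U)]-\xi\ \le\ \frac{\rho_0-\rho^\star}{\Gamma}\ \le\ \mathbb E[\mathrm{OPT}(U+\xi)]+\xi .\tag{4}$$
If $\pi$ is stationary and its plan at age $\beta-\eta u$ has load $P_\pi(u)$, then
$$\frac{\rho_0-\rho^\pi}{\Gamma}\le\mathbb E[P_\pi(U)]+\xi .\tag{5}$$

*Proof.* See Appendix B. ∎

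### C. Hardness and Policy Structure

All inputs below are rational numbers written in binary.

**Theorem 1** *[Hardness].* Fix any $\kappa_s,\kappa_p\ge0$. The following problems are NP-hard.

(i) Given a finitely supported delay law and a number $R$, decide whether $\rho^\star<R$.

(ii) Given a delay $Y$ with a piecewise-constant density, decide whether its optimal cost is smaller than that of the constant delay $\mathbb E[Y]$.

Moreover, unless P = NP, no algorithm approximates $\rho^\star$ for finitely supported laws within a factor $1+\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

*Proof.* See Appendix C. ∎

The next result needs no complexity assumption.

**Theorem 2** *[Exponentially Many Thresholds].* Fix $\kappa_s,\kappa_p\ge0$ and an odd integer $k\ge3$. There is a delay law, made of $2k+3$ atoms and one uniform component, that has an optimal stationary policy and the following properties.

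(i) If $\pi$ is stationary and $\rho^\pi\le(1+2^{-200k})\rho^\star$, then there are $2^k$ increasing ages at which $\theta(\cdot)$ is alternately below and not below one fixed level. In particular, $\pi$ cannot have fewer than $2^k$ pieces.

(ii) If $\kappa_p>0$, every optimal stationary policy has at least $2^k$ waiting targets. In particular, none uses threshold sampling.

*Proof.* Appendix D proves (i) and (ii), and Appendix F proves existence. ∎

**Remark 1.** The laws (3) are engineered, and their cost gaps are very small. For finite support, Theorem 3 shows that no hardness proof can have an inverse-polynomial gap unless P = NP. We make no structural claim about particular families such as Pareto or log-normal delays.

## V. Numerical Solutions with Guarantees

### A. Optimality Equations on a Geometric Grid

Fix $\varepsilon\in(0,0.01]$ and a scale $r>0$ with $r\ge\rho^\star$. Define the grid
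$$w_j=r\big((1+\varepsilon)^j-1\big),\quad 0\le j\le M,\qquad M=\Big\lceil\frac{\ln(1+1/\varepsilon)}{\ln(1+\varepsilon)}\Big\rceil ,$$
so that $w_M\ge r/\varepsilon$. Let $\lfloor y\rfloor$ denote the largest grid point not above $y$. Then
$$y-\lfloor y\rfloor\le\varepsilon(y+r)+(y-w_M)_+ .\tag{6}$$

We identify a vector $v$ on the grid with its linear interpolant, held *constant* beyond $w_M$. Let $\mathcal Z(x)$ consist of $x$ and the grid points above $x$. In analogy with [1, Thm. 1], put
$$h(x)=\min_{z\in\mathcal Z(x)}\Big\{\kappa_s+v(z)+\int_x^z(\lfloor t\rfloor-\rho)\,dt\Big\},\tag{7}$$
$$Q(y,\theta)=(y-\rho)A(\theta)+J(\theta)+\int_{(0,\theta]}h\,dF+\bar F(\theta)\big(\kappa_p+v(y+\theta)\big).\tag{8}$$
For a finite set $\Theta\subset(0,\infty)$ on which $F>0$, the *grid equations* are
$$v(w_j)=\min_{\theta\in\Theta}Q(w_j,\theta),\qquad 0\le j\le M.\tag{9}$$

The *grid policy* takes $z(x)$ to be the smallest minimizer in (7), and $\theta(y)$ to be the smallest minimizer in (9) at $\lfloor y\rfloor$. On a cell $[w_j,w_{j+1})$, the choice in (7) is between $x$ and one fixed grid point, and the comparison is affine in $x$. Hence the grid policy has at most $2M+1$ pieces.

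### B. A Distribution-Free Guarantee

An epoch may contain arbitrarily many very short attempts, so a fixed error per attempt would be useless. Concavity of $v$ makes the error of each attempt proportional to its expected duration (Lemma 7). This leads to the following result.

**Theorem 3** *[Uniform Approximation].* Let $\kappa_s,\kappa_p\ge0$ and $\varepsilon\in(0,0.01]$.

(i) For every delay law on $(0,\infty)$ with $\rho^\star>0$, some stationary policy with at most $2M+1=O(\varepsilon^{-1}\log\varepsilon^{-1})$ pieces has cost at most $(1+8\varepsilon)\rho^\star$.

(ii) For finite support and rational data, one can compute a stationary policy $\pi$ with at most $2M+1$ pieces and a number $\hat\rho$ such that
$$\hat\rho\le\rho^\star\le\rho^\pi\le(1+17\varepsilon)\hat\rho ,$$
in time polynomial in the input size and $1/\varepsilon$.

*Proof.* See Appendix E. ∎

**Remark 2.** The condition $\rho^\star>0$ holds if $\kappa_s>0$ or if $Y$ is bounded away from zero. By Theorems 2 and 3, the worst-case number of pieces needed for a factor $1+\varepsilon$ is $\varepsilon^{-\Theta(1)}$. We have not determined the exponent.

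## Appendix A: Proofs of Lemmas 1 and 2

Since $C\ge T^2/2$, every epoch satisfies
$$\rho T\le\rho^2+C/2.\tag{10}$$
Let $\mathcal N_t$ be the number of epochs begun in $[0,t]$. It is almost surely finite, and the event $\{\mathcal N_t\ge i\}$ is known at the start of epoch $i$.

*Lemma 1(a).* Let $\rho^\pi<\infty$, and fix a finite $\theta_0$ with $F(\theta_0)>0$. Modify $\pi$ from time $t$ on: sample at once if idle, and preempt every attempt whose service age is at least $\theta_0$. Finishing the current epoch then has conditional expected cost at most $c(1+\Delta(t))$, for a constant $c$.

Sum $D_{\rho,h}\ge0$ over the first $\min\{\mathcal N_t,m\}$ epochs of the modified policy, and let $m\to\infty$. These epochs eventually cover $[0,t]$, so
$$\mathbb E^\pi[\mathrm{Cost}(t)]+c\big(1+\mathbb E^\pi[\Delta(t)]\big)\ge\rho t-2\sup_{\operatorname{supp}F}|h| .$$
Because $\rho^\pi<\infty$, the expectation $\mathbb E^\pi[\Delta(t)]$ is bounded along some sequence $t\to\infty$. Dividing by $t$ along that sequence gives $\rho^\pi\ge\rho$.

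*Lemma 1(b).* Let $c_m$ be the expected cost of the first $\min\{\mathcal N_t,m\}$ epochs. By (10), $\mathbb E[C/2+h(Y')]\le\rho^2+h(x)$, so $c_m<\infty$. The total length of these epochs is at most $t$ plus the length of the last one, whose mean is at most $\sqrt{2c_m}$. Summing $D_{\rho,h}\le0$ gives
$$c_m\le\rho\big(t+\sqrt{2c_m}\big)+h(\Delta(0))-\inf h .$$
Thus $c_m\le\rho t+O(\sqrt t)$ uniformly in $m$, which proves the claim.

*Lemma 1(c).* Since $\rho^\pi<\infty$, every epoch ends almost surely. Each one ends with $Y'=b$ with conditional probability at least $F(b)$, so $\nu$ has mass at most $1/F(b)$.

If $\tau$ were infinite, then $\mathcal N_t/t\to0$ almost surely. As $\mathrm{Cost}(t)\ge t^2/(2\mathcal N_t)$, Fatou's lemma would give $\rho^\pi=\infty$. Hence $\tau<\infty$, and the renewal-reward theorem shows that the mean cycle cost is $\rho^\pi\tau<\infty$. The terms in $h$ telescope over a cycle. ∎

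*Lemma 2.* Delete the attempts with $F(\theta_j)=0$. Replace every other cutoff by the tight cutoff $\theta_j^-=\min\{t:F(t)=F(\theta_j)\}$. The age intervals $[y_j,y_j+\theta_j^-]$ do not overlap. Call the rest of $[x,\infty)$ the *gaps*.

Move each interval toward the point $\max\{x,\rho\}$ by the total length of the gaps between it and that point. The intervals become contiguous, keep their order, and stay in $[x,\infty)$. They therefore form a plan.

Give corresponding attempts the same service times. The same update is then delivered, with no more preemptions, and the age $x+T$ just before delivery is no farther from $\rho$. The claim follows from
$$\int_x^{x+T}(t-\rho)\,dt=\tfrac12(x+T-\rho)^2-\tfrac12(x-\rho)^2 .$$

For strictness, note that attempt $j$ is reached with positive probability. If $F(\theta_j)=0$, deleting it saves $\kappa_p$. Otherwise it delivers with positive probability, and it is moved strictly closer to $\rho$. ∎

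## Appendix B: Proof of Proposition 1

### A. Useful Lemmas

In this subsection the penalties are zero. The function $h_0$ is increasing and $\frac32$-Lipschitz. The law (3) satisfies
$$F(\theta)=\delta\,a(\theta)\le N^{-13}\theta\ \ \text{ for }\theta<\beta-\eta L,\qquad F(\theta)\le\min\{\omega,3\omega\theta\}\ \ \text{ for }\theta<1.\tag{11}$$
Put $g_1=N^{-12}$. For a bounded Borel function $g$, set
$$\gamma=-\mathbb E[g(Y)]/\mu,\qquad D=D_{\rho_0-\gamma,\ h_0+g}.$$
Let $\mathcal E$ be the event that a trial delivers. On $\mathcal E$, let $Z$ be the age just before that delivery, and otherwise let $Z=y_{\rm f}$. On $\mathcal E$, define the *gain*
$$\Lambda=h_0(Z)-h_0(Y')-g(Y').$$

**Lemma 3** *[Cost Decomposition].* Every proper plan satisfies
$$D(x,\sigma)=\mathbb E\int_x^Z\big((t-\beta)_++\gamma\big)dt+\tfrac12\Pr(\mathcal E^c)(\beta-y_{\rm f})_+^2-\mathbb E[\Lambda;\mathcal E]-g(x).\tag{12}$$

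*Proof.* By (2),
$$\int_x^Z(t-\rho_0+\gamma)\,dt=\int_x^Z\big((t-\beta)_++\gamma\big)dt+h_0(x)-h_0(Z).$$
On $\mathcal E$, the remaining term is $h_0(Y')+g(Y')$. On $\mathcal E^c$, the final attempt and the terminal value contribute, in conditional expectation,
$$\mu y_{\rm f}+\gamma\mu+\mathbb E[g(Y)]=h_0(y_{\rm f})+\tfrac12(\beta-y_{\rm f})_+^2 .$$
Subtracting $h_0(x)+g(x)$ gives (12). ∎

**Lemma 4** *[Untimely Plans].* If $-g_1\le g\le0$, then $D(x,\sigma)\ge0$ for every $x\in\operatorname{supp}F$ and every proper plan that is not timely.

*Proof.* Here $\gamma\ge0$. Let $s(t)$ be the probability that all trials scheduled to end by age $t$ fail. By (11), $\Pr(Z>t)\ge(1-\omega)s(t)$ for $x\le t<y_{\rm f}$, and $s(t)\ge0.9$ for $t\le1$.

If trial $j$ delivers, then $Z-Y'=y_j$, so
$$\Lambda\le\tfrac32y_j+g_1\le1+\tfrac32(y_j-\beta)_+ .$$
This happens with probability at most $3\omega\theta_js(y_j)$. Trial $j$ therefore contributes at most $\int_{y_j}^{y_{j+1}}3\omega\,s(t)\big(1+\frac32(t-\beta)_+\big)dt$ to $\mathbb E[\Lambda;\mathcal E]$. By (12),
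$$D\ge\int_x^{y_{\rm f}}s(t)\big(0.9(t-\beta)_+-3\omega\big)dt+\tfrac12\Pr(\mathcal E^c)(\beta-y_{\rm f})_+^2 .$$
The integrand is nonnegative for $t\ge1$, which settles $x=1$. If $x\le\beta$ and $|y_{\rm f}-\beta|>\eta\xi$, the right side is at least
$$0.4(\eta\xi)^2-3\omega=0.4N^{-8}-3N^{-10}>0 .\qquad∎$$

**Lemma 5** *[Timely Plans].* Let $|g|\le g_1$, and let the plan be timely.

(a) If $x$ is short, then $\mathbb E[\Lambda;\mathcal E]\le g_1$.

(b) If $x\in[\beta-\eta L,\beta]$ and the load is $P$, then $\big|\mathbb E[\Lambda;\mathcal E]-\delta GP\big|\le\delta\xi/20$.

*Proof.* We use $\eta L=\xi^2/1000$ and $g_1=\omega\xi^2$.

(a) The trials end by age $\beta+\eta\xi$. They deliver a short value with probability at most $N^{-13}$, and then $\Lambda\le1$. A window value requires a cutoff of at least $\beta-\eta L$. At most one such trial fits, and it starts at an age of at most $2\eta L$. It therefore has $\Lambda\le3\eta L+g_1$. In total,
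$$\mathbb E[\Lambda;\mathcal E]\le N^{-13}+\omega(3\eta L+g_1)\le g_1 .$$

(b) The trials have total length at most $\eta(L+\xi)$, so they deliver only short values, and $P\le L$. By (11),
$$\delta P(1-\delta L)\le\Pr(\mathcal E)\le\delta P .$$
On $\mathcal E$ we have $|Z-\beta|\le\eta L$ and $Y'\le\eta L$, so $|\Lambda-G|\le3\eta L+g_1$. The total error is at most $\delta L(\delta L+3\eta L+g_1)\le\delta\xi/20$. ∎

### B. Formal Proof

*Step 1: lower bounds on the cost.* Let $P:[0,L]\to[0,L]$ be Borel. Define
$$g(\eta a_i)=-g_1,\qquad g(\beta-\eta u)=-\delta\big(GP(u)+\xi/10\big),$$
and $g=0$ elsewhere. Since $\delta a_ng_1\le p\delta\xi/900$, we have
$$0\le\gamma\le\Gamma\big(\mathbb E[P(U)]+\xi/2\big).$$
By Lemmas 3–5, $D\ge0$ for all proper plans, provided that a plan at age $\beta-\eta u$ has load at most $P(u)$. Penalties only increase $D$.

Taking $P(u)=\mathrm{OPT}(u+\xi)$ and using Lemma 1(a) gives the right inequality in (4). Taking $P=P_\pi$ and using Lemma 1(c) gives (5), which is trivial if $\rho^\pi=\infty$.

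*Step 2: a packing policy.* Define $\pi^\circ$ as follows.

- At age $1$, start a final attempt at once.
- At a short age, wait until $\beta$ and start a final attempt.
- At age $\beta-\eta u$, wait until $\beta-\eta\,\mathrm{OPT}(u)$. Run one trial with cutoff $\eta a_i$ for each item $a_i$ of an optimal packing, and start a final attempt at $\beta$.

Now take
$$g(\eta a_i)=g_1,\qquad g(\beta-\eta u)=-\delta\big(G\,\mathrm{OPT}(u)-\xi/10\big),$$
and $g=0$ elsewhere. Then $\gamma\ge\Gamma(\mathbb E[\mathrm{OPT}(U)]-\xi/2)$ and $|\gamma|\le N^{-25}$.

With zero penalties, (12) gives $D=0$ at age $1$ and $D\le|\gamma|-g_1<0$ at short ages. In the window, Lemma 5(b) gives $D\le|\gamma|-\delta\xi/20<0$. By Lemma 1(b), the average AoI of $\pi^\circ$ is at most $\rho_0-\gamma$.

The actions of $\pi^\circ$ are at least $\eta$ apart, so penalties add at most $N^{-28}\le\Gamma\xi/2$. This proves the left inequality in (4). ∎

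## Appendix C: Proof of Theorem 1

It is NP-complete to decide whether a given integer $L$ is a nonnegative integer combination of given positive integers $a_1,\dots,a_n\le L$ [15]. We reduce from this problem. By (1), we may multiply all times by an integer of $O(\log N)$ bits, so it suffices to treat $\kappa_s,\kappa_p\le N^{-31}$.

*Step 1: finite support.* Take $U\equiv L$ in (3), and let $R=\rho_0-\Gamma(L-\frac12)$. All data are rational and of polynomial size. By (4),
$$\rho^\star\le R-\Gamma/3\ \text{ if }\mathrm{OPT}(L)=L,\qquad \rho^\star\ge R+\Gamma/3\ \text{ otherwise}.\tag{13}$$
This proves (i). It also proves the last claim of the theorem, because $\log(1/\Gamma)=O(\log N)$.

*Step 2: simulating a slower channel.* Suppose that $Y^a\le Y^b$ under some coupling. A source on channel $a$ can simulate channel $b$: when an update completes, it draws $Y^b$ from its conditional law given $Y^a$. Before that time it knows that the simulated update is incomplete. It can therefore generate updates at the same times as any policy for channel $b$, and its AoI is never larger.

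*Step 3: a density with a prescribed mean.* Put $\zeta=N^{-28}$. Obtain $Y_1$ from $Y$ by moving mass $\zeta$ from the atom $1$ to a point $H$. Let $Y_2=VY_1$, where $V$ is independent and uniform on $[1,1+\zeta]$. Choose the rational number $H$ so that
$$\mathbb E[Y_2]=\big(\mu+\zeta(H-1)\big)(1+\zeta/2)=2R/3 .$$
Then $H>1$, because
$$R-\tfrac32\mu\ge q/4-\omega/8-\Gamma L\ge\omega/10>\zeta .$$
The delay $Y_2$ has a piecewise-constant density of polynomial size.

*Step 4: the constant delay.* Let the delay be $m=2R/3$. Every epoch starts at age $m$ and has $T\ge m$, so $C\ge RT$. Lemma 1(a) with $h=0$, together with the zero-wait policy, places the optimal cost in
$$[R,\ R+\kappa_s/m]\subset[R,\ R+\Gamma/3).$$

*Step 5: comparison.* If $\mathrm{OPT}(L)<L$, apply Step 2 to $Y\le Y_2$ and use (13) with zero penalties. This gives $\rho^\star(Y_2)\ge R+\Gamma/3$.

If $\mathrm{OPT}(L)=L$, run $\pi^\circ$ on $Y_1$, with the final attempt cut off at $1$ and repeated until it succeeds. Use the level and the function $h=h_0+g$ from Step 2 of Appendix B. An epoch differs from its counterpart under $Y$ with probability at most $\zeta$. In that case the expected extra area is at most $3$, and $h(Y')\le h(1)$. Thus $D\le3\zeta$.

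Every epoch has $\mathbb E[T]\ge\frac12$, so raising the level by $6\zeta$ restores $D\le0$. By Lemma 1(b), the average AoI is at most $R-\Gamma/3+6\zeta$.

Stretch this policy by the factor $1+\zeta$, and apply Step 2 to $Y_2\le(1+\zeta)Y_1$. Actions remain at least $\eta$ apart, so penalties add at most $\zeta$. Hence
$$\rho^\star(Y_2)\le R-\Gamma/3+9\zeta<R .$$
So $Y_2$ outperforms the constant delay exactly when $\mathrm{OPT}(L)=L$. ∎

## Appendix D: Proof of Theorem 2

By (1), we may again assume that $\kappa_s,\kappa_p\le N^{-31}$.

*Step 1: the items.* Let $B=(k+1)2^{k+1}$ and $L=(k^2+k+1)B$. For each $c\in\{0\}\cup\{1,2,4,\dots,2^{k-1}\}$, take a *small* item $kB+2c$ and a *large* item $(k+1)B+2c+1$. The *targets* are the $2^k$ consecutive integers
$$m=k(k+1)B+j,\qquad 2^k\le j<2^{k+1}.$$
If $j$ is even, the binary expansion of $j/2$ writes $m$ as a sum of $k+1$ small items. If $j$ is odd, the binary expansion of $(j-k)/2$ writes $m$ as a sum of $k$ large items.

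Conversely, suppose that $m$ is a sum of $n_0$ small and $n_1$ large items. Then $n_0+n_1\le k+1$, so the residues of these items modulo $B$ add up to less than $B$. Hence
$$n_0k+n_1(k+1)=k(k+1),$$
which forces $(n_0,n_1)=(k+1,0)$ or $(0,k)$. Since $k$ is odd, the parity of $j$ decides between the two. Thus consecutive targets alternate between using only small items and using only large items.

*Step 2: near-optimal policies pack optimally.* Let $U$ be uniform on $[0,L]$ in (3). Then
$$\mathbb E[\mathrm{OPT}(U+\xi)-\mathrm{OPT}(U)]\le\frac1L\int_L^{L+\xi}\mathrm{OPT}(u)\,du\le\xi .$$
As $N\le2^{7k}$ and $\rho^\star<2$, the hypothesis of (i) implies $\rho^\pi\le\rho^\star+\Gamma\xi$. By (4) and (5),
$$\mathbb E[\mathrm{OPT}(U+\xi)-P_\pi(U)]\le4\xi .$$
The difference inside the expectation is a nonnegative integer. It therefore vanishes outside a set of length at most $4\xi L=0.004$. So for every target $m$, the set
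$$\mathcal U_m=\big\{u\in(m+\tfrac14,\,m+\tfrac34):\ P_\pi(u)=m\big\}$$
has positive length.

*Step 3: proof of (i).* Pick $u\in\mathcal U_m$. The plan at age $\beta-\eta u$ is timely and has load $m$. Its first trial with $a(\theta)>0$ therefore starts at an age
$$y^{(m)}\in\big(\beta-\eta(m+\tfrac34),\ \beta-\eta(m-\xi)\big].$$
These intervals are disjoint and ordered by $m$. By Step 1, the item $a(\theta(y^{(m)}))$ is alternately small and large. Hence $\theta(y^{(m)})$ is alternately below and not below $\eta((k+1)B+1)$.

*Step 4: proof of (ii).* Let $\pi$ be optimal and $\kappa_p>0$, and let $\nu$ be as in Lemma 1(c). By (4), $1<\rho^\star<\rho_0$.

A cycle contains a final attempt with positive probability. Otherwise $\nu$-almost all plans would be untimely, and Lemma 4 with $g=0$ would give $\rho^\pi\ge\rho_0$. Consequently $\nu$ dominates a positive multiple of Lebesgue measure on the window.

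Compress every plan of $\pi$ by Lemma 2 with $\rho=\rho^\star$. The new policy has the same measure $\nu$. By (10) its mean cycle cost is finite, and so is its average cost. That average cost is at least $\rho^\star$. By Lemma 1(c) with $h=0$, compression therefore leaves $\mathbb E[C-\rho^\star T]$ unchanged $\nu$-a.e.

By the strict part of Lemma 2, we can now choose $u\in\mathcal U_m$ so that all trials of its plan are tight. These trials have total length exactly $\eta m$. For $x=\beta-\eta u$ we obtain
$$z(x)=y_{\rm f}-\eta m\in\big[\beta-\eta(m+\xi),\ \beta-\eta(m-\xi)\big].$$
This value exceeds $x$, and the intervals are disjoint for different $m$. There are thus at least $2^k$ waiting targets. ∎

## Appendix E: Proof of Theorem 3

### A. Useful Lemmas

The expression in (7) is piecewise affine in $z$, with breakpoints on the grid. The minimum is therefore unchanged if $z$ ranges over $[x,\max\{x,w_M\}]$. If $v$ is nondecreasing, then so is $h$, since a smaller $x$ can use the same waiting time. When the cutoff is clear, we omit it from $A,J,F,\bar F$.

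**Lemma 6** *[Solution of the Grid Equations].* The equations (9) have a solution with $\rho\ge0$ and $v$ concave and nondecreasing. For fixed $\theta'$, this $\rho$ is bounded uniformly over all sets $\Theta$ that contain $\theta'$. Every such solution satisfies
$$v(w_M)-h(0)\le3\rho\,w_M.\tag{14}$$

*Proof.* Let $\theta_0=\min\Theta$. Define $\Phi_\rho v$ as the right side of (9), with the integral in (8) restricted to $(\theta_0,\theta]$. The map $\Phi_\rho$ is monotone, and it is a contraction of modulus $1-F(\theta_0)$ in the maximum norm. It preserves concave nondecreasing functions, because shifts, minima and our interpolation all do. Its fixed point $v_\rho$ is thus concave, nondecreasing, and continuous in $\rho$. Let $h_\rho$ be the corresponding function (7).

At $\rho=0$ we have $h_\rho\ge0$. For $\theta'\in\Theta$,
$$\Phi_\rho0\le(w_M-\rho)A(\theta')+J(\theta')+\kappa_s+\kappa_p .$$
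Once the right side is below $-\kappa_s$, monotonicity gives $v_\rho<-\kappa_s$, and so $h_\rho<0$. At some smaller $\rho\ge0$ we therefore have $\int_{(0,\theta_0]}h_\rho\,dF=0$, and then (9) holds.

To prove (14), let the grid point $z$ attain $h(0)$, so that $h\ge h(0)\ge v(z)-\rho z$. Let $\theta$ attain (9) at $z$. Substituting the bound on $h$ into (9) gives
$$J+\bar F\big(v(z+\theta)-v(z)\big)\le\rho A+z(\rho F-A).\tag{15}$$
Put $d=w_M-z$ and $I=v(w_M)-v(z)$. Using the same $\theta$ at $w_M$ gives
$$I\le dA+\bar F\big(v(w_M+\theta)-v(z+\theta)\big).\tag{16}$$

If $A\le\rho F$, concavity bounds the last term of (16) by $\bar FI$, so $I\le\rho d$.

Otherwise the right side of (15) is at most $\rho A$. Since $J\ge A^2/2$, this gives $A\le2\rho$. By concavity and (15), the last term of (16) is at most
$$\frac d\theta\,\bar F\big(v(z+\theta)-v(z)\big)\le\frac{d\rho A}{\theta}\le\rho d .$$

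In both cases $I\le3\rho d$. Hence $v(w_M)-h(0)\le3\rho d+\rho z\le3\rho w_M$. ∎

**Lemma 7** *[Interpolation Error].* Let $v$ be concave and nondecreasing. Fix $\theta<\infty$, and put $e(y)=Q(y,\theta)-v(y)$.

(a) If $e\ge0$ on the grid, then $e\ge0$ on $[0,\infty)$.

(b) For all $y$, $e(y)\le e(\lfloor y\rfloor)+(y-\lfloor y\rfloor)A(\theta)$.

*Proof.* (a) On each bounded cell, $v$ is affine and $Q(\cdot,\theta)$ is concave, so $e$ is concave. Beyond $w_M$, the function $e$ is nondecreasing.

(b) Concavity and monotonicity give $\bar F\big(v(y+\theta)-v(\lfloor y\rfloor+\theta)\big)\le v(y)-v(\lfloor y\rfloor)$. Substituting this into (8) proves the claim. ∎

**Lemma 8** *[Lower Certificate].* Let $\rho\ge0$, and let $v$ be concave and nondecreasing. If $v(w_j)\le Q(w_j,\theta)$ for every $j$ and every finite tight $\theta$, then $\rho\le\rho^\star$.

*Proof.* By Lemma 7(a), $v(y)\le Q(y,\theta)$ for all $y$. If $\theta=\infty$ is tight, it is a limit of finite tight cutoffs, and the inequality extends to it.

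Put $\rho'=\min\{\rho,w_M\}$. Lowering the explicit $\rho$ in (8) to $\rho'$ preserves the inequality. Also, by (7), every $z\ge x$ satisfies
$$h(x)\le\kappa_s+v(z)+\int_x^z(t-\rho')\,dt .$$
Sum these inequalities along a proper plan with tight cutoffs, weighting each attempt by the probability of reaching it. Since $v$ is bounded, we obtain $D_{\rho',h}\ge0$. By Lemma 2 this holds for all proper plans, so Lemma 1(a) gives $\rho'\le\rho^\star$. Finally $w_M>r\ge\rho^\star$, so $\rho'=\rho$. ∎

**Lemma 9** *[Cost of the Grid Policy].* If a solution from Lemma 6 has $\rho\le(1+\varepsilon)r$, then its grid policy $\pi$ satisfies $\rho^\pi\le\rho+7\varepsilon r$.

*Proof.* Let $\ell=A/F$ at the cutoff used on $[w_M,\infty)$. Equation (9) at $w_M$ and (14) give
$$(w_M-\rho)\,\ell\le v(w_M)-h(0)\le3\rho w_M ,$$
so $\ell\le4\varepsilon w_M$.

Put $\Psi(y)=\ell\,(y-w_M)_+$. For an attempt at age $y$, with $\theta=\theta(y)$ and $X=\min\{Y,\theta\}$, we claim that
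$$(y-w_M)_+A+\int_{(0,\theta]}\Psi\,dF+\bar F\,\Psi(y+\theta)-\Psi(y)\le\ell\,\mathbb E\int_0^X\mathbf 1_{\{y+t\ge w_M\}}\,dt.\tag{17}$$
For $y<w_M$, the left side is at most $\mathbb E[\Psi(y+X)]$, which equals the right side. For $y\ge w_M$, the terms in $y-w_M$ cancel because $A=\ell F$. What remains is at most $\ell\,\mathbb E[X]$. This proves (17).

The right side of (17) is at most $4\varepsilon\,\mathbb E\int_0^X(y+t)\,dt$. Set $\tilde v=v+\Psi$ and $\tilde h=h+\Psi$, and let $\tilde Q$ be (8) with these functions in place of $v$ and $h$. Lemma 7(b), (6) and (17) give
$$\tilde Q(y,\theta(y))\le\tilde v(y)+\mathbb E\int_0^X\big(5\varepsilon(y+t)+\varepsilon r\big)dt .$$
Waiting occurs only below $w_M$. Hence, for $z=z(x)$,
$$\kappa_s+\int_x^z(t-\rho)\,dt+\tilde v(z)\le\tilde h(x)+\varepsilon\int_x^z(t+r)\,dt .$$

The plans of $\pi$ are proper, since $\Theta$ is finite and $F>0$ on it. Summing over an epoch yields
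$$\mathbb E\big[(1-5\varepsilon)C-(\rho+\varepsilon r)T+\tilde h(Y')\big]\le\tilde h(x).$$
By Lemma 1(b), $\rho^\pi\le(\rho+\varepsilon r)/(1-5\varepsilon)\le\rho+7\varepsilon r$. ∎

### B. Formal Proof

*Step 1: arbitrary laws.* Take $r=\rho^\star$. Let $\Theta_1\subset\Theta_2\subset\cdots$ be nonempty finite sets that exhaust the rationals at which $F>0$. Let $(\rho_m,v_m,h_m)$ be the solutions from Lemma 6.

Adding a constant to $v_m$ adds the same constant to $h_m$ and preserves (9), so we may assume that $h_m(0)=0$. The levels $\rho_m$ are bounded, and (7) and (14) give
$$-\kappa_s\le v_m\le3\rho_mw_M .$$
Along a subsequence, $(\rho_m,v_m)$ converges to some $(\rho,v)$, and $h_m$ converges uniformly.

The limit satisfies $v(w_j)\le Q(w_j,\theta)$ for every rational $\theta$ with $F(\theta)>0$. Since $Q$ is right-continuous in $\theta$, the same holds for every finite tight $\theta$. By Lemma 8, $\rho\le\rho^\star$. So $\rho_m\le(1+\varepsilon)\rho^\star$ for some $m$, and Lemma 9 proves (i).

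*Step 2: two linear programs.* Let $\Theta=\{b_1<\dots<b_n\}$ be the support. With one auxiliary variable for each $h(b_i)$, bounded above by each term in (7), the conditions
$$v\le\Phi_\rho v,\qquad h(b_1)\ge0$$
become $O(nM)$ linear inequalities in $\rho$, $v$ and these variables.

Every $v$ with $v\le\Phi_\rho v$ satisfies $v\le v_\rho$. Thus a level $\rho$ is feasible exactly when $h_\rho(b_1)\ge0$. One linear program finds the largest feasible level $\hat\rho\ge0$, and continuity gives $h_{\hat\rho}(b_1)=0$. A second program maximizes $\sum_jv(w_j)$ at that level and returns $v_{\hat\rho}$. This pair solves (9). By Lemmas 8 and 9, its grid policy satisfies
$$\hat\rho\le\rho^\star\le\rho^\pi\le\hat\rho+7\varepsilon r .$$

*Step 3: choosing the scale.* Start with $r$ equal to the cost of zero-wait sampling without preemption,
$$r=\mathbb E[Y]+\frac{\mathbb E[Y^2]/2+\kappa_s}{\mathbb E[Y]} .$$
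While $\hat\rho+7\varepsilon r\le r/2$, halve $r$ and repeat Step 2. This keeps $r\ge\rho^\star\ge b_1$, so there are polynomially many rounds. In each round, the programs have size polynomial in the input and $1/\varepsilon$. At termination $\hat\rho>0.43\,r$, so $7\varepsilon r\le17\varepsilon\hat\rho$. This proves (ii). ∎

## Appendix F: Existence of an Optimal Policy in Theorem 2

Use the law of Appendix D, with $\Theta=\operatorname{supp}F$ and $b=\eta a_1$. The set $\Theta$ is compact and contains all tight cutoffs. Its atoms are isolated points.

We repeat the construction of Lemma 6 without a grid. For $x\le1$, let
$$h(x)=\min_{x\le z\le2}\Big\{\kappa_s+v(z)+\int_x^z(t-\rho)\,dt\Big\}.$$
Let $\Phi_\rho v(y)$ be the minimum of (8) over $\Theta$, with the atom $b$ omitted from the integral. For continuous $v$, both minima are attained, and the smallest minimizers are Borel.

Consider continuous functions with finite norm $\sup_y|v(y)|/(y+c)$. On this space, $\Phi_\rho$ has Lipschitz constant at most $(1-F(b))(1+2/c)$, which is below $1$ for large $c$. Its fixed point $v_\rho$ is nondecreasing and depends continuously on $\rho$.

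At $\rho=0$ we have $h_\rho(b)\ge0$. Repeating the cutoff $b$ gives $v_\rho(b)\le\text{const}-\rho b/F(b)$. Hence $h_\rho(b)=0$ for some $\rho\ge0$, and then
$$v_\rho(y)=\min_{\theta\in\Theta}Q(y,\theta)\qquad\text{for all }y\ge0.$$

Now sum along plans as in Lemma 8, at level $\min\{\rho,2\}$. The remainder terms vanish because $v_\rho$ grows at most linearly and $\mathbb E[T]<\infty$. We obtain $\min\{\rho,2\}\le\rho^\star<2$, so $\rho\le\rho^\star$.

The stationary policy of smallest minimizers uses proper plans with $D_{\rho,h_\rho}=0$. By Lemma 1(b), it is optimal. ∎
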